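# Asymptotically Unbiased Tail Index Estimation for Mixtures of Pareto Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended generalized Pareto distribution (EGPD) of Beirlant, Joossens and Segers yields a tail index estimator with a centred normal limit, under two provisos. The second-order parameter must be known or consistently estimated, and the bias of Hill's estimator must be at most of the order of its standard error. We generalize this limit theorem to a growing number of correction terms. Both provisos are then removed for independent samples whose tail is a Pareto tail $x^{-1/\gamma}$ plus an unknown signed mixture, possibly continuous, of the tails $x^{-(1+s)/\gamma}$, $s\ge a$, where $a>0$ is a known bound. An explicit estimator based on $k$ excesses satisfies $k^{\kappa}(\hat\gamma-\gamma)\to_d N(0,\gamma^2)$ for every intermediate sequence $k$. Here $\kappa=\pi^{-1}\arccos\{1/(1+2a)\}$, which exceeds the classical exponent $a/(1+2a)$. Over bounded classes of such mixtures, $n^{-\kappa}$ is the minimax rate, and our estimator attains every rate at which a uniform centred normal limit is possible. When $s$ ranges over any other closed subset of $[a,\infty)$, the minimax exponent is given by a harmonic measure.

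*AMS subject classifications:* 62G20; 62G32.

*Key Words:* bias reduction; harmonic measure; heavy tails; minimax rate; peaks-over-threshold; tail index.

## 1 INTRODUCTION

The precision of an estimate of a large financial or actuarial risk depends on how many observations the tail model can describe. For a heavy-tailed risk $X$ with tail index $\gamma>0$, the simplest model for the relative excesses over a threshold $u$ is the Pareto distribution (Hill, 1975). Its error is commonly described by the second-order condition

$$
\frac{\Pr[X/u>x\mid X>u]-x^{-1/\gamma}}{A(u)}\to c\,x^{-1/\gamma}\,\frac{x^\rho-1}{\rho},\qquad u\to\infty, \tag{1.1}
$$

where $\rho<0$, $c\neq0$, and $A$ is positive and tends to zero.

Beirlant, Joossens and Segers (2005, 2009) built this error term into the model and called the result the EGPD. Let $U(y)=F^{\leftarrow}(1-1/y)$, with $F$ the distribution function of $X$. Let $k$ be intermediate, that is, $k\to\infty$ and $k/n\to0$. Their Theorem 3.1 states that the EGPD estimator based on $k$ excesses satisfies

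$$
\sqrt k\,(\hat\gamma^{EP}_{k,n}-\gamma)\to_d N\Big(0,\frac{(1-\rho\gamma)^2}{\rho^2}\Big)
\qquad\text{if }\sqrt k\,A(U(n/k))\to\lambda<\infty, \tag{1.2}
$$

provided $\rho$ is known or consistently estimated. With $a=-\rho\gamma$, the requirement $\lambda<\infty$ limits the rate to $n^{-a/(1+2a)+o(1)}$. Hall and Welsh (1984) showed that this exponent is optimal if only the size of the deviation from the Pareto law is known. A better exponent therefore needs information on the form of the deviation.

The reduced-bias literature, which includes Feuerverger and Hall (1999), Beirlant *et al.* (1999) and Gomes and Martins (2002), takes that information from an expansion with finitely many terms. Caeiro *et al.* (2005) lower the variance to $\gamma^2$ when $A$ is asymptotically a power. Caeiro *et al.* (2009) allow $\lambda=\infty$ under a third-order condition. Closest to the present work is Zhou (2026). That paper derives from EGPD estimators confidence sets that are valid uniformly over a compact range of $\rho$, for tails with a finite expansion in $x^\rho,x^{2\rho},\ldots$. In all these results, the first omitted term restricts $k$.

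This restriction can be severe. Suppose half of a portfolio consists of Pareto risks with index $1/\gamma$, and the other half of lighter Pareto risks whose indices are spread over an interval:

$$
\bar F(x)=\tfrac12\,x^{-1/\gamma}\Big\{1+\int_a^{a+1}x^{-s/\gamma}\,ds\Big\},\qquad x\ge1. \tag{1.3}
$$

Then (1.1) holds with $\rho=-a/\gamma$ and $A(u)=u^\rho/\log u$. Subtracting finitely many powers of $x$ does not improve the exponent of the remainder.

Our aim is to remove the bias caused by a whole continuum of second-order parameters, without estimating any of them. For tails such as (1.3), with an unknown signed mixing measure on $[a,\infty)$, we construct an estimator such that

$$
k^{\kappa}(\hat\gamma_{k,n}-\gamma)\to_d N(0,\gamma^2),\qquad \kappa=\kappa(a)=\frac1\pi\arccos\frac1{1+2a}, \tag{1.4}
$$

for **every** intermediate sequence $k$. Since $k$ may be almost of order $n$ and $\kappa>a/(1+2a)$, the gain over (1.2) is a power of $n$. For $a=1/2$ the exponent rises from $1/4$ to $1/3$. We also prove that these rates cannot be improved uniformly over the model.

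Several ingredients are borrowed. A mixture of two Pareto tails was fitted by Peng and Qi (2004) and is also suggested by Beirlant *et al.* (2005). Kernel estimators of $\gamma$ go back to Csörgő *et al.* (1985). Our kernels are classical Müntz polynomials (Borwein and Erdélyi, 1995), and the product formula for their norm also appears in the lower bounds of Zhou (2026). The nearly geometric spacing of the exponents follows an idea from rational approximation (Newman, 1964). Harmonic measure is known to govern the stability of analytic continuation (Trefethen, 2020), and Brown and Grabovsky (2024) find an arcsine exponent for the extrapolation of completely monotone functions. The lower bound follows the approach of Donoho and Liu (1991) and the combination of duality with complex analysis in Polyanskiy and Wu (2019).

Section 2 introduces the model. Section 3 gives the estimator, a limit theorem covering the limit laws in both (1.2) and (1.4), and the optimality results. Section 4 contains examples. Proofs are in the Appendix.

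## 2 THE MIXTURE MODEL

Fix $a>0$. For a signed measure $\mu$ on $[a,\infty)$, put $\|\mu\|=\int e^s\,|\mu|(ds)$. If $\|\mu\|\le1/2$, define

$$
\bar G_{\gamma,\mu}(x)=c_\mu\,x^{-1/\gamma}\Big\{1+\int x^{-s/\gamma}\,\mu(ds)\Big\},\qquad x\ge1, \tag{2.1}
$$

where $c_\mu=1/\{1+\mu([a,\infty))\}\in[2/3,2]$. This is a tail function. If $X$ has distribution $G_{\gamma,\mu}$, then $\gamma^{-1}\log X$ has density

$$
c_\mu\,e^{-t}\Big\{1+\int(1+s)e^{-st}\,\mu(ds)\Big\},\qquad t>0. \tag{2.2}
$$

The density lies between $e^{-t}/3$ and $3e^{-t}$, and its hazard rate is at least $1/3$.

We say that *the model holds at the threshold $u>0$ with error $r(u)$* if there is a measure $\mu_u$ with $\|\mu_u\|\le1/2$ such that

$$
\sup_{x\ge1}\Big|\log\Pr[X>ux\mid X\ge u]-\log\bar G_{\gamma,\mu_u}(x)\Big|\le r(u). \tag{2.3}
$$

Condition (1.1) is the case of a single atom. Indeed, under (1.1) the function $A$ is regularly varying with index $\rho$, and

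$$
\log\{u^{1/\gamma}\bar F(u)\}=\text{constant}+\{c/\rho+o(1)\}A(u);
$$

see de Haan and Ferreira (2006, Appendix B.2). Moreover, $A(ux)/A(u)\to x^\rho$ uniformly in $x\ge1/2$ (Bingham *et al.*, 1987, Theorem 1.5.2). Hence, with $a=-\rho\gamma$, (2.3) holds for large $u$ with

$$
\mu_u=\text{mass }cA(u)/\rho\text{ at the point }a,\qquad r(u)=o(A(u)). \tag{2.4}
$$

Our main interest is in tails that are exact mixtures. Let $S\subset[a,\infty)$ be closed and nonempty, and let $0<p\le1$. The class $\mathcal M(S,p)$ consists of all $F$ for which there are $\gamma>0$, $u_0>0$ and a signed measure $\mu$ on $S$ with

$$
\bar F(u_0)\ge p,\qquad \|\mu\|\le\tfrac12,\qquad \bar F(u_0x)=\bar F(u_0)\,\bar G_{\gamma,\mu}(x)\quad(x\ge1).
$$

Nothing is assumed below $u_0$. We write $\mathcal M_a(p)=\mathcal M([a,\infty),p)$. The model is stable under a change of threshold: at $u=u_0e^{\gamma v}$, $v>0$, relation (2.3) holds with

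$$
\mu_u(ds)=e^{-sv}\mu(ds),\qquad r(u)=0. \tag{2.5}
$$

The same calculation shows that the bound on $\|\mu\|$ only fixes $u_0$. Any tail that is eventually proportional to $x^{-1/\gamma}\{1+\int_S(x/x_0)^{-s/\gamma}\mu(ds)\}$, with $\mu$ of finite variation, belongs to $\mathcal M(S,p)$ for some $p$. The Burr, Student, Fréchet and inverse Burr tails, and the EGPD itself, equal $x^{-1/\gamma}$ times a convergent power series in $x^\rho$. With $a=-\rho\gamma$, each therefore belongs to some $\mathcal M_a(p)$. So does (1.3).

## 3 ESTIMATION METHOD

Let $X_1,\ldots,X_n$ be independent with distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. Put $E_i=X_{n-i+1,n}/X_{n-k,n}$ and

$$
\hat\gamma^H_{k,n}=\frac1k\sum_{i=1}^k\log E_i,\qquad \overline E_{k,n}(\rho)=\frac1k\sum_{i=1}^kE_i^{\rho}.
$$

Choose distinct nonrandom *working exponents* $s_1,\ldots,s_m\ge a$, with $m\ge1$, and put $s_0=0$. Define

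$$
B(s)=\prod_{j=1}^m\frac{s_j-s}{1+s_j+s},\qquad \sigma=\frac1{B(0)}=\prod_{j=1}^m\frac{1+s_j}{s_j},\qquad \Sigma=\sum_{j=1}^m(1+2s_j). \tag{3.1}
$$

Let $w_0,\ldots,w_m$ be the coefficients in the partial fraction expansion

$$
\frac{\sigma B(s)}{1+s}=\sum_{j=0}^m\frac{w_j}{1+s_j+s}. \tag{3.2}
$$

As pilot estimator, take Hill's estimator $\tilde\gamma=\hat\gamma^H_{\lceil\sqrt k\rceil,n}$, and set $\rho_j=-s_j/\tilde\gamma$. Our estimator is

$$
\hat\gamma_{k,n}=\frac{w_0\,\hat\gamma^H_{k,n}+\sum_{j=1}^mw_j\{\overline E_{k,n}(\rho_j)-1\}/\rho_j}{w_0+\sum_{j=1}^mw_j\,\overline E_{k,n}(\rho_j)}, \tag{3.3}
$$

with the value 1 when this expression is undefined. Appendix A.1 shows that a component with exponent $s$ enters the bias through the factor $B(s)$. Thus the working exponents need not be the true ones. It is enough that $B$ be small on the support of $\mu_u$. To account for the error of the pilot, we write $B_\theta(s)=B(\theta(1+s)-1)$.

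In the first theorem everything except $a$ may depend on $n$, including $F$, $\gamma$, $m$ and the working exponents.

**Theorem 3.1.** *Let $k\to\infty$ with $k<n$. Suppose that, with probability tending to one, (2.3) holds at $u=X_{n-k,n}$ and $|\tilde\gamma/\gamma-1|\le\epsilon_n$, where $\epsilon_n$ is nonrandom. Assume*

$$
\frac{\sigma^2\Sigma}{k}\to0,\qquad \epsilon_n\sqrt\Sigma\,(1+\log\sigma)\to0,\qquad \sqrt{k\Sigma}\;r(u)\to_p0, \tag{3.4}
$$

*and put*

$$
\beta_n=\sqrt k\,\sup_{|\theta-1|\le\epsilon_n}\int|B_\theta(s)|\,|\mu_u|(ds).
$$

*(i) If $\beta_n=O_p(1)$, then $\hat\gamma_{k,n}/\gamma-1=O_p(\sigma/\sqrt k)$.*

*(ii) If $\beta_n\to_p0$ and $\|\mu_u\|\to_p0$, then*

$$
\frac{\sqrt k}{\sigma}\Big(\frac{\hat\gamma_{k,n}}{\gamma}-1\Big)\to_dN(0,1).
$$

The proof is in Appendix A.2. The case $m=1$ gives the limit law in (1.2); see Remark 3.1.

We now choose working exponents that deal with all $s\ge a$ at once. Let $\Lambda$ be a large number, the factor by which the standardized bias is to be reduced, and let $L=\log\Lambda$. Take

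$$
1+2s_j=(1+2a)\,\zeta_j,\qquad \zeta_j=\cosh\frac{(2j-1)\pi^2}{4L},\qquad m=\max\{j:\zeta_j\le L^3\}. \tag{3.5}
$$

This uses $O(L\log L)$ terms. Put

$$
\omega=\frac2\pi\arcsin\frac1{1+2a}=1-2\kappa .
$$

A statement holds *uniformly* over a class if it holds along every sequence $F=F_n$ in that class.

**Theorem 3.2.** *Let $k\le pn/2$, $\Lambda\to\infty$ and $\Lambda\le\sqrt k$. Use the exponents (3.5), and put $\lambda_n=\sqrt k\,(k/n)^a$. The following hold uniformly over $\mathcal M_a(p)$.*

*(i) If $\lambda_n=O(\Lambda)$, then $\hat\gamma_{k,n}/\gamma-1=O_p(\Lambda^\omega/\sqrt k)$. In particular, for $k=\lfloor pn/2\rfloor$ and $\Lambda=\sqrt k$, the relative error is $O_p(n^{-\kappa})$.*

*(ii) If $\lambda_n=o(\Lambda)$, then $\sqrt k\,\Lambda^{-\omega}(\hat\gamma_{k,n}/\gamma-1)\to_dN(0,1)$. In particular, for $\Lambda=\sqrt k$ and every intermediate sequence $k$,*

$$
k^{\kappa}\Big(\frac{\hat\gamma_{k,n}}\gamma-1\Big)\to_dN(0,1).
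$$

The proof is in Appendix A.3. Part (ii) provides confidence intervals whose asymptotic coverage is uniform over $\mathcal M_a(p)$.

The number $\omega$ has a geometric meaning. For a closed set $S\subset[a,\infty)$, let $\omega_S$ be the probability that Brownian motion in the complex plane, started at $0$, hits $S$ before the line $\operatorname{Re}s=-1/2$. The function

$$
s\mapsto\frac2\pi\operatorname{Re}\arcsin\frac{1+2s}{1+2a}
$$

is bounded and harmonic on the half-plane $\operatorname{Re}s>-1/2$ slit along $[a,\infty)$. It equals $0$ on the line and $1$ on the slit. Hence $\omega_{[a,\infty)}=\omega$, and in general $\omega_S\le\omega<1$. Put $\kappa_S=(1-\omega_S)/2$.

**Theorem 3.3.** *Let $S\subset[a,\infty)$ be closed and nonempty, and let $\check\gamma_n$ denote an arbitrary estimator based on $X_1,\ldots,X_n$.*

*(i) There is a constant $b>0$, depending only on $a$ and $S$, such that for all $n\ge1$ and $0<M\le1/2$,*

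$$
\sup\ \Pr\Big[\,|\check\gamma_n/\gamma-1|\ge b\,n^{-1/2}(\sqrt n\,M)^{\omega_S}\Big]\ge\tfrac14 .
$$

*The supremum is over all $F=G_{\gamma,\mu}$ with $\mu$ on $S$ and $\|\mu\|\le M$. In particular, no estimator has relative error $o_p(n^{-\kappa_S})$ uniformly over $\mathcal M(S,p)$.*

*(ii) Let $\omega_S>0$ and let $v_n$ be positive constants. If $v_n(\check\gamma_n/\gamma-1)\to_dN(0,1)$ uniformly over $\mathcal M(S,p)$, then $v_n=o(n^{\kappa_S})$.*

*(iii) For every $\eta>0$, one can choose $k$ and the working exponents so that $v_n(\hat\gamma_{k,n}/\gamma-1)\to_dN(0,1)$ uniformly over $\mathcal M(S,p)$, with $v_n=\sqrt k/\sigma\ge n^{\kappa_S-\eta}$ for large $n$.*

The proof is in Appendix A.4. For every $S$, the minimax exponent is thus $\kappa_S$. For the half-line, Theorems 3.2 and 3.3 give more. The minimax rate over $\mathcal M_a(p)$ is exactly $n^{-\kappa}$. Further, a uniform standard normal limit with norming $v_n\to\infty$ is possible **if and only if** $v_n=o(n^\kappa)$. To obtain it, take $k=\lceil v_n^{1/\kappa}\rceil$ and $\Lambda=\sqrt k$.

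*Remark 3.1.* Assume (1.1), let $k$ be as in (1.2), and take $m=1$ and $s_1=a=-\rho\gamma$. The pilot is consistent and $\sqrt kA(X_{n-k,n})\to_p\lambda$. By (2.4) and $B(a)=0$, all conditions of Theorem 3.1(ii) hold. The limiting variance of $\sqrt k(\hat\gamma_{k,n}-\gamma)$ is $\gamma^2\sigma^2=(1-\rho\gamma)^2/\rho^2$, as in (1.2). We claim no improvement of the exponent under (1.1) alone.

*Remark 3.2.* Theorem 3.2 describes the cost of bias reduction when the exponents are unknown. Dividing the standardized bias by $\Lambda$ multiplies the standard error by $\Lambda^\omega$. Theorem 3.3(i), with $k$ in place of $n$ and $M=\Lambda/(2\sqrt k)$, shows that this cost is unavoidable for $k$ excesses from (2.1). Achieving the same reduction by raising the threshold costs $\Lambda^{1/(1+2a)}$. This is of larger order, because $\arcsin z<\pi z/2$ for $0<z<1$.

*Remark 3.3.* For point estimation, the method of Lepski (1990) removes the need to know $a$. Enumerate the positive rationals as $a_1,a_2,\ldots$. Let $\hat\gamma_j$ be the estimator of Theorem 3.2 for $a_j$, with $k=\lfloor n/\log n\rfloor$ and $\Lambda=\sqrt k$. Put

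$$
I_j=\{g>0:|\hat\gamma_j/g-1|\le n^{-\kappa(a_j)}\log n\}.
$$

By Theorem 3.2, there is a sequence $J_n\to\infty$, not depending on $F$, such that $\sum_{j\le J_n}\sup_{\mathcal M_{a_j}(1/J_n)}\Pr[\gamma\notin I_j]\to0$. Starting from $(0,\infty)$, intersect the sets $I_j$, $j\le J_n$, in order of increasing $a_j$. Choose a point of the last nonempty intersection.

If $F\in\mathcal M_a(p)$, then with probability tending to one this point and $\gamma$ both lie in every $I_j$ with $j\le J_n$ and $a_j\le a$. The relative error is therefore $O_p(n^{-\kappa(a)+\eta})$ uniformly over $\mathcal M_a(p)$, for all $a$, $p$ and $\eta>0$. No limit law is claimed for this version.

## 4 EXAMPLES

For the portfolio (1.3), the condition in (1.2) requires $\sqrt k=O\{(n^a\log n)^{1/(1+2a)}\}$. Theorem 3.2 permits any diverging norming of order $o(n^\kappa)$. Table 1 compares the exponents. The relative gain is largest when convergence to the Pareto law is slow, since $\kappa(a)\sim2\sqrt a/\pi$ as $a\downarrow0$.

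Table 1: *Exponent of $n$ in the best available rate for the distribution (1.3).*

| $a=-\rho\gamma$ | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| limit theorem (1.2): $a/(1+2a)$ | 0.083 | 0.167 | 0.250 | 0.333 | 0.400 |
| Theorem 3.2: $\kappa(a)$ | 0.186 | 0.268 | 0.333 | 0.392 | 0.436 |

The comparison is asymptotic, and we have not studied finite-sample behaviour. Optimality refers to the whole class $\mathcal M_a(p)$. If the exponents are known to be multiples of a single number, as for the Burr distribution, that knowledge can be used to obtain faster rates (Zhou, 2026).

The error term in Theorem 3.1 also admits tails that are not mixtures with a finite measure.

**Corollary 4.1.** *Suppose that $\bar F(u_0e^{\gamma y})=C_0e^{-y}\{1+e^{-ay}g(y)\}$ for $y>0$, where $C_0,u_0>0$. Suppose that $g$ is analytic on $\operatorname{Re}y>0$ and bounded there by a multiple of a power of $|1+y|$. Let $k\to\infty$ with $k=O(n^{1-\eta})$ for some $\eta>0$, and use (3.5) with $\Lambda=\sqrt k$. Then (1.4) holds.*

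The proof is in Appendix A.5. The corollary applies, with $a=-\rho\gamma$, to any tail that is eventually proportional to $x^{-1/\gamma}\{1+Dx^\rho(\log x)^q\}$ with $D$ and $q$ real.

## A APPENDIX

The letter $C$ denotes constants that may change from line to line and do not depend on $n$.

### A.1 The Estimating Equation

For a function $g$ on $(0,\infty)$, put

$$
\mathcal Lg(s)=\int_0^\infty g(t)e^{-(1+s)t}dt,\qquad 
\|g\|_d^2=\int_0^\infty g(t)^2e^{-(1-d)t}dt,\qquad 
\mathcal Tg(t)=\int_0^tg(y)\,dy-g(t).
$$

Then $\mathcal L\mathcal Tg(s)=-s(1+s)^{-1}\mathcal Lg(s)$. Define

$$
K(t)=\sum_{j=0}^mw_je^{-s_jt},\qquad K_\theta(t)=K(t/\theta),\qquad \varphi_\theta=\mathcal TK_\theta .
$$

By (3.2), $\mathcal LK_\theta(s)=\sigma B_\theta(s)/(1+s)$. With $T_i=\gamma^{-1}\log E_i$ and $\hat\theta=\tilde\gamma/\gamma$, formula (3.3) becomes

$$
\frac{\hat\gamma_{k,n}}\gamma-1=\frac{\sum_{i=1}^k\varphi_{\hat\theta}(T_i)}{\sum_{i=1}^kK_{\hat\theta}(T_i)} . \tag{A.1}
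$$

If $T^*$ has density (2.2), then $\mathrm Eg(T^*)=c_\mu\{\mathcal Lg(0)+\int(1+s)\mathcal Lg(s)\,\mu(ds)\}$. Hence

$$
\mathrm EK_\theta(T^*)=c_\mu\sigma\Big\{B_\theta(0)+\int B_\theta\,d\mu\Big\},\qquad
\mathrm E\varphi_\theta(T^*)=-c_\mu\sigma\int\frac{s}{1+s}B_\theta(s)\,\mu(ds). \tag{A.2}
$$

These identities are exact. No linearization in $\mu$ is needed, which is why $\sqrt k\,\|\mu_u\|$ may diverge.

**Lemma A.1.** *Let $\ell=8+\log\sigma$ and $\delta=1/\ell$. The following hold with absolute constants.*

*(a) $\|K\|_0=\|\varphi_1\|_0=\sigma$ and $\|\varphi_1\|_{1/2}^2\le C\sigma^3$.*

*(b) If $|\theta-1|\le\delta$ and $g_\theta$ is $K_\theta$ or $\varphi_\theta$, then $\|g_\theta'\|_\delta\le C\sigma\sqrt\Sigma$ and $\|\partial_\theta g_\theta\|_0\le C\sigma\ell\sqrt\Sigma$.*

*(c) $\varphi_1(t)^2\le C\sigma^2\Sigma\,e^t$ for all $t\ge0$.*

*Proof.* Let $0\le d\le1/2$ and $s=-(1+d)/2+i\xi$ with $\xi$ real. By Plancherel's theorem, $\|g\|_d^2=(2\pi)^{-1}\int|\mathcal Lg(s)|^2d\xi$. On this line $|s/(1+s)|\le3$, so $\|\mathcal Tg\|_d\le3\|g\|_d$. Also

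$$
1\le\Big|\frac{s_j-s}{1+s_j+s}\Big|\le\frac{1+2s_j+d}{1+2s_j-d}\le\Big(\frac{1+s_j}{s_j}\Big)^{d}.
$$

The last inequality holds because the logarithm of the third expression is convex in $d\in[0,1]$ and vanishes at $0$. Thus every partial product of $B(s)$ has modulus at most $\sigma^d$, and $\|K\|_d\le\sqrt2\,\sigma^{1+d}$. For $d=0$, both $B(s)$ and $s/(1+s)$ have modulus one. This proves (a).

Letting $s\to\infty$ in (3.2) gives $K(0)=(-1)^m\sigma$. Hence $\mathcal LK'(s)=\sigma\{B(s)-(-1)^m\}$. The $j$th factor of $B(s)$ equals $-1+(1+2s_j)/(1+s_j+s)$. Telescoping the product gives $|B(s)-(-1)^m|\le\sigma^d\min(2,\Sigma/|\xi|)$, so that

$$
\|K'\|_d\le2\sigma^{1+d}\sqrt\Sigma .
$$

For $|\theta-1|\le\delta$ and any $g$, we have $\|g(\cdot/\theta)\|_\delta^2\le2\|g\|_{2\delta}^2$. Since $t\le\ell e^{\delta t}$, we also have $\|tg(t)\|_{2\delta}\le\ell\|g\|_{4\delta}$. Now $4\delta\le1/2$, $\sigma^{4\delta}\le e^4$ and $\partial_\theta K_\theta(t)=-t\theta^{-2}K'(t/\theta)$. This gives $\|K_\theta\|_\delta\le C\sigma$ and (b) for $K_\theta$. For $\varphi_\theta$, use $\varphi_\theta'=K_\theta-K_\theta'$, $\partial_\theta\varphi_\theta=\mathcal T\partial_\theta K_\theta$ and $\Sigma\ge1$.

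Finally, $\varphi_1(t)^2e^{-t}\le\int_t^\infty(\varphi_1^2+2|\varphi_1\varphi_1'|)e^{-y}dy$. Part (c) follows from (a), (b) and the Cauchy–Schwarz inequality. ∎

### A.2 Proof of Theorem 3.1

Write $X_i=F^{\leftarrow}(1-V_i)$, with $V_i$ independent and uniform on $(0,1)$. We condition on $V_{k+1,n}$, which determines $u$. All expectations below are conditional. Put $\mu=\mu_u$ and $r=r(u)$. We may assume that (2.3) holds, that $r\le1$, and that $\epsilon_n\le\delta$. Below, $g_\theta$ stands for $K_\theta$ or $\varphi_\theta$, and suprema are over $|\theta-1|\le\epsilon_n$.

*Step 1: the model error.* Taken in random order, $T_1,\ldots,T_k$ are independent with tail function $H(t)=\bar F(ue^{\gamma t})/V_{k+1,n}$, $t\ge0$. Let $H^*$ be the tail function of (2.2). We have $\bar F(u)\le V_{k+1,n}\le\bar F(u-)$, and (2.3) at $x=1$ gives $\bar F(u-)\le e^r\bar F(u)$. Thus $|\log(H/H^*)|\le2r$.

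Since $H^*$ has hazard rate at least $1/3$, the quantile coupling provides independent variables $T_i^*$ with density (2.2) and $|T_i-T_i^*|\le6r$. The count $N(t)=\#\{i:|T_i^*-t|\le6r\}$ is binomial with success probability at most $Cre^{-t}$. Therefore

$$
\mathrm E\int_0^\infty N(t)^2e^{(1-\delta)t}dt\le C(k^2r^2+kr\ell).
$$

Also, $\sum_i|g_\theta(T_i)-g_\theta(T_i^*)|\le\int_0^\infty|g_\theta'(t)|N(t)\,dt$. The Cauchy–Schwarz inequality and Lemma A.1(b) give

$$
\mathrm E\Big(\sup_\theta\frac1{\sigma\sqrt k}\sum_{i=1}^k|g_\theta(T_i)-g_\theta(T_i^*)|\Big)^2\le C(k\Sigma r^2+\Sigma r\ell).
$$

The right-hand side tends to zero in probability by (3.4), because $\ell\le8\sigma$ and $\Sigma r\ell=(k\Sigma r^2)^{1/2}(\Sigma\ell^2/k)^{1/2}$.

*Step 2: the pilot.* Put $\mathbb G(g)=k^{-1/2}\sum_i\{g(T_i^*)-\mathrm Eg(T_i^*)\}$. Then $\mathrm E|\mathbb G(g)|\le\sqrt3\,\|g\|_0$. By Lemma A.1(b) and (3.4),

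$$
\mathrm E\sup_\theta|\mathbb G(g_\theta)-\mathbb G(g_1)|\le\int_{1-\epsilon_n}^{1+\epsilon_n}\mathrm E|\mathbb G(\partial_\theta g_\theta)|\,d\theta\le C\epsilon_n\sigma\ell\sqrt\Sigma=o(\sigma).
$$

By Lemma A.1(a), $\mathbb G(g_1)=O_p(\sigma)$. For real $s$ with $|s|\le\min(a,1)/2$, we have $|(\log B)'(s)|\le3\sum_{j\ge1}s_j^{-1}\le C\log\sigma$, because $s_j\ge a$. Hence $\sup_\theta|\sigma B_\theta(0)-1|\to0$.

*Step 3: the expansion.* The preceding bounds are uniform in $\theta$, so they apply at $\hat\theta$. If $\beta_n=O_p(1)$, then (A.2) and $\sigma/\sqrt k\to0$ give $k^{-1}\sum_iK_{\hat\theta}(T_i)=c_\mu+o_p(1)$. By (A.1) and (A.2),

$$
\frac{\sqrt k}\sigma\Big(\frac{\hat\gamma_{k,n}}\gamma-1\Big)=\frac{\mathbb G(\varphi_1)/\sigma+b_n+o_p(1)}{c_\mu+o_p(1)},\qquad|b_n|\le2\beta_n .
$$

This proves (i).

*Step 4: normality.* In case (ii), $c_\mu\to_p1$, and the density (2.2) equals $e^{-t}\{1+O(\|\mu\|)\}$ uniformly in $t$. By Lemma A.1(a) and (A.2), the variance of $\varphi_1(T_1^*)/\sigma$ tends to one in probability.

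Let $\eta>0$. By Lemma A.1(c), $|\varphi_1(t)|>\eta\sigma\sqrt k$ implies $e^{-t/2}\le C\eta^{-1}(\Sigma/k)^{1/2}$. Consequently,

$$
\sigma^{-2}\,\mathrm E\big[\varphi_1(T_1^*)^2;\ |\varphi_1(T_1^*)|>\eta\sigma\sqrt k\,\big]
\le\frac{C}{\eta\sigma^2}\Big(\frac\Sigma k\Big)^{1/2}\|\varphi_1\|_{1/2}^2
\le\frac C\eta\Big(\frac{\sigma^2\Sigma}k\Big)^{1/2}\to0 .
$$

By Lindeberg's theorem, the conditional distribution function of $\mathbb G(\varphi_1)/\sigma$ converges in probability to the standard normal one. Integrating over $V_{k+1,n}$ proves (ii). ∎

### A.3 Proof of Theorem 3.2

**Lemma A.2.** *For the exponents (3.5), as $\Lambda\to\infty$, we have $\sigma\sim\Lambda^\omega$ and $\Sigma=O(L^4)$. Moreover,*

$$
|B_\theta(s)|\le Ce^s/\Lambda\qquad\text{for all }s\ge a\text{ and }|\theta-1|\le L^{-3}. \tag{A.3}
$$

*Proof.* Let $h=\pi^2/(2L)$ and $x_j=(j-\frac12)h$, so that $\zeta_j=\cosh x_j$. In the variable $\zeta=(1+2s)/(1+2a)$, the function $B(s)$ is the product of the first $m$ factors of

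$$
\Pi(\zeta)=\prod_{j\ge1}\frac{\zeta_j-\zeta}{\zeta_j+\zeta}.
$$

For $0\le\zeta\le1$, we have $-\log\Pi(\zeta)=\sum_{j\ge1}f_\zeta(x_j)$, where

$$
f_\zeta(x)=\log\frac{\cosh x+\zeta}{\cosh x-\zeta},\qquad\int_0^\infty f_\zeta(x)\,dx=\pi\arcsin\zeta .
$$

To check the integral, differentiate in $\zeta$ and substitute $y=\sinh x$. The value $f_\zeta(x_j)$ differs from the average of $f_\zeta$ over the cell $[(j-1)h,jh]$ by at most $h$ times the integral of $|f_\zeta''|$ over that cell. At $\zeta=1/(1+2a)$, the function $f_\zeta''$ is integrable, and so

$$
-\log\Pi\big(1/(1+2a)\big)=\omega L+O(h). \tag{A.4}
$$

At $\zeta=1$, the function $f_1(x)=2\log\coth(x/2)$ is convex, and $\int_h^\infty f_1''=2/\sinh h\le2/h$. The first cell contributes a bounded error, because $f_1(x)+2\log x$ is bounded on $(0,1]$. Hence $-\log\Pi(1)=L+O(1)$.

Next let $\zeta=\cosh y\ge1$. The identity

$$
\frac{\cosh x-\cosh y}{\cosh x+\cosh y}=\tanh\frac{x-y}2\,\tanh\frac{x+y}2
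$$

gives $-\log|\Pi(\zeta)|=\frac12\sum_{j\in\mathbb Z}f_1(|x_j-y|)$. Unless $\Pi(\zeta)=0$, the distances $|x_j-y|$ form pairs $ih+d$ and $ih+h-d$, $i\ge0$, for some $d\in(0,h)$. By convexity of $f_1$, the sum is smallest at $d=h/2$. Thus $|\Pi(\zeta)|\le\Pi(1)$ for all $\zeta\ge1$.

On $[0,1]$, the derivative of $-\log\Pi$ is at most $\sum_j2/(\zeta_j-1)\le\sum_j4/x_j^2=O(h^{-2})$. Combining these bounds gives

$$
|\Pi(\zeta)|\le C/\Lambda\qquad\text{for all }\zeta\ge1-h^2. \tag{A.5}
$$

Summing geometric series gives $\sum_{j\le m}\zeta_j=O(L^4)$ and $\sum_{j>m}\zeta_j^{-1}=O(L^{-2})$. The first bound is the assertion on $\Sigma$. By the second, the product of the factors with $j>m$ tends to one uniformly in $0\le\zeta\le L^{3/2}$. Hence (A.4) yields $\sigma\sim\Lambda^\omega$.

If $a\le s\le L$ and $|\theta-1|\le L^{-3}$, then for large $L$ the value of $\zeta$ corresponding to $\theta(1+s)-1$ lies in $[1-h^2,L^{3/2}]$. In that case (A.3) follows from (A.5). If $s>L$, then $|B_\theta(s)|\le1\le e^s/\Lambda$. ∎

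Now let $F=F_n\in\mathcal M_a(p)$. If $V_i<p$, then $X_i=u_0e^{\gamma y_i}$ with $y_i>0$, and $\bar F(X_i)=V_i$. By (2.1),

$$
e^{-y_i}\le3V_i/p,\qquad y_i=-\log V_i+\log\{c_\mu\bar F(u_0)\}+O(V_i^a),
$$

uniformly over the class. Since $nV_{k+1,n}/k\to_p1$ and $k\le pn/2$, with probability tending to one we have $X_{n-k,n}=u_0e^{\gamma v}$ for some $v>0$. Moreover,

$$
e^{-v}=O_p(k/n). \tag{A.6}
$$

The same expansion shows that $\tilde\gamma/\gamma$ is a mean of $\lceil\sqrt k\rceil$ independent standard exponential variables, plus $O_p\{(\sqrt k/n)^a\}$. Thus

$$
\tilde\gamma/\gamma-1=O_p(k^{-1/4}+k^{-a/2}), \tag{A.7}
$$

and we may take $\epsilon_n=(\log k)^{-4}$.

By (2.5) and (A.6), $r(u)=0$ and $\|\mu_u\|=O_p\{(k/n)^a\}$. Since $\Lambda\le\sqrt k$ and $\omega<1$, Lemma A.2 gives (3.4). It also gives

$$
\beta_n\le C\sqrt k\,\|\mu_u\|/\Lambda=O_p(\lambda_n/\Lambda).
$$

If $\lambda_n=o(\Lambda)$, then $k/n\to0$, so $\|\mu_u\|\to_p0$. Both assertions now follow from Theorem 3.1. ∎

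### A.4 Proof of Theorem 3.3

Let $\mathbb D=\{z:\operatorname{Re}z>-1/2\}$. For compact $Q\subset[a,\infty)$, let $\omega_Q(z)$ be the probability that Brownian motion started at $z$ hits $Q$ at a positive time before leaving $\mathbb D$. We use two classical facts; see Port and Stone (1978, Chapter 6) and Ransford (1995, Section 4.3).

**(P1)** There is a finite measure $\tau_Q$ on $Q$, the equilibrium measure, such that

$$
\omega_Q(z)=\int\log\Big|\frac{1+t+z}{t-z}\Big|\,\tau_Q(dt),\qquad z\in\mathbb D .
$$

It has no atoms. If $Q$ is a finite union of nondegenerate intervals, then $\omega_Q(z)=1$ for all $z\in Q$.

**(P2)** If $\psi\le0$ is subharmonic on $\mathbb D$ and $\psi\le-b\le0$ on $Q$, then $\psi(z)\le-b\,\omega_Q(z)$ on $\mathbb D$. This is the two-constants theorem.

Throughout this subsection we write $\varpi=\omega_S$.

**Lemma A.3.** *There is a constant $C_1$, depending only on $a$ and $S$, with the following property. Let $0<h<\min(a,1)$ and $0<M\le1/2$, and suppose that*

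$$
\Delta:=C_1\,h\,(h/M)^{\varpi/(1-\varpi)}\le1/20 .
$$

*Then there is a signed measure $\mu$ on $S$ with $\|\mu\|\le M$ such that the laws of samples of size $n$ from $G_{1,\mu}$ and from $G_{1/(1+h),0}$ are within total variation distance $4\sqrt n\,\Delta$.*

*Proof.* We work in the real Hilbert space with norm $\|\cdot\|_0$. Under $G_{1/(1+h),0}$, the variable $\log X$ has density $e^{-t}q_0(t)$, where $q_0(t)=(1+h)e^{-ht}$. Let $d$ be the distance from $q_0$ to the convex set of functions

$$
q(t)=b+\int_S(1+s)e^{-st}\,\nu(ds),\qquad b\in\mathbb R,\quad\|\nu\|\le M/4 . \tag{A.8}
$$

We first show that $d<\Delta$ for a suitable $C_1$. Assume $d>0$. Projection onto the closure of the convex set gives a unit vector $\phi$ with $\langle\phi,q_0-q\rangle\ge d$ for all $q$ in (A.8). Since $b$ is free, $\mathcal L\phi(0)=0$. Put

$$
f(z)=e^{-z}\,\frac{1+z}{z}\,\mathcal L\phi(z),\qquad \varepsilon=\sup_{s\in S}|f(s)| .
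$$

Taking for $\nu$ single atoms of mass $\pm Me^{-s}/4$, we obtain

$$
d\le he^h|f(h)|-aM\varepsilon/4 . \tag{A.9}
$$

The function $f$ belongs to the Hardy space $H^2(\mathbb D)$, and $\int|f(-\frac12+i\xi)|^2d\xi=2\pi e$. Let $P\ge0$ be the Poisson integral of the boundary values of $\log^+|f|$. Then $\psi=\log|f|-P$ is subharmonic and nonpositive on $\mathbb D$, and $\psi\le\log\min(1,\varepsilon)$ on $S$. The Poisson kernel at $h$ is at most $2/\pi$. By Jensen's inequality, $e^{2P(h)}\le1+4e<16$.

Apply (P2) with $Q=S\cap[a,R]$. The integrand in (P1) increases with $z\in[0,a)$, so $\omega_Q(h)\ge\omega_Q(0)$. Letting $R\to\infty$ gives $|f(h)|\le4\varepsilon^{\varpi}$, with the convention $0^0=1$. By (A.9),

$$
0<d\le11h\varepsilon^{\varpi}-aM\varepsilon/4 .
$$

Hence $\varepsilon^{1-\varpi}\le44h/(aM)$, and $d\le11h\{44h/(aM)\}^{\varpi/(1-\varpi)}$. This is less than $\Delta$ if $C_1=12(44/a)^{\varpi/(1-\varpi)}$.

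Choose $q$ in (A.8) with $\|q-q_0\|_0\le\Delta$, and put $z_0=\langle q,1\rangle=b+\nu(S)$. Then $|z_0-1|\le\Delta$ and $b>1/2$. The measure $\mu=\nu/b$ therefore has $\|\mu\|\le M$. Under $G_{1,\mu}$, the variable $\log X$ has density $e^{-t}q(t)/z_0\ge e^{-t}/3$.

Since $\|q_0\|_0<1.2$, we have $\|q/z_0-q_0\|_0\le3\Delta$. The chi-square divergence of $G_{1/(1+h),0}$ from $G_{1,\mu}$ is thus at most $27\Delta^2$, and so is the Kullback–Leibler divergence. Pinsker's inequality completes the proof. ∎

*Proof of (i).* Take $h=b_0n^{-(1-\varpi)/2}M^{\varpi}$. Then $\sqrt n\,\Delta=C_1b_0^{1/(1-\varpi)}$. For small $b_0$, Lemma A.3 applies and the total variation distance is at most $1/2$. The events $\{|\check\gamma_n/\gamma-1|<h/4\}$ for $\gamma=1$ and $\gamma=1/(1+h)$ are disjoint. Hence one of them has probability at most $3/4$ under the corresponding distribution. This proves the bound with $b=b_0/4$. Both distributions belong to $\mathcal M(S,p)$, with $u_0=1$.

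*Proof of (ii).* Suppose that $v_n\ge b_1n^{\kappa_S}$ along a subsequence, with $b_1>0$. Fix $x>0$, and apply Lemma A.3 along that subsequence with $M=1/2$ and $h=x/v_n$. For large $n$, the total variation distance is at most $Cx^{1/(1-\varpi)}$, where $C$ does not depend on $x$.

The probability of $\{\check\gamma_n\le1\}$ tends to $1/2$ under $G_{1,\mu}$ and to $\Phi(x)$ under $G_{1/(1+h),0}$, where $\Phi$ is the standard normal distribution function. Thus $\Phi(x)-1/2\le Cx^{1/(1-\varpi)}$ for all $x>0$. Since $\varpi>0$, this fails for small $x$.

*Proof of (iii).* Let $0<\eta<\kappa_S/2$, $k=\lfloor n^{1-\eta}\rfloor$ and $R=\max(a,1/\eta)$. Let $Q$ be the set of points of $[a,\infty)$ within a small distance of $S\cap[a,R]$. It is a finite union of nondegenerate compact intervals. A Brownian path stopped on leaving $\mathbb D$ is compact, so hitting probabilities are continuous along decreasing compact sets. We may therefore assume $\omega_Q(0)\le\varpi+\eta$.

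Put $L=(\frac12+\eta)\log k$ and $m=\lceil L\tau_Q(Q)\rceil$. Let $s_j$ be the $j/m$ quantile of $\tau_Q/\tau_Q(Q)$. These points are distinct, and the measure with mass $1/L$ at each of them converges weakly to $\tau_Q$. By (P1),

$$
\log\sigma=L\{\omega_Q(0)+o(1)\},\qquad\Sigma=O(\log k).
$$

Hence $\sqrt k/\sigma\ge k^{\kappa_S-2\eta}\ge n^{\kappa_S-3\eta}$ for large $n$. By (2.5) and (A.7), condition (3.4) holds with $\epsilon_n=(\log k)^{-4}$.

Suppose that real numbers $z_n$ converge to $z\in Q$. Truncate the nonnegative kernel in (P1) at a fixed height, use weak convergence, and let the height increase. This gives

$$
\liminf_n\,\{-L^{-1}\log|B(z_n)|\}\ge\omega_Q(z)=1 .
$$

By compactness, $|B_\theta(s)|\le k^{-1/2-\eta+o(1)}$ uniformly in $s\in Q$ and $|\theta-1|\le\epsilon_n$. For $s>R$ we use $|B_\theta(s)|\le1$. By (2.5) and (A.6), $|\mu_u|((R,\infty))\le e^{-Rv}=O_p(1/n)$. Thus $\beta_n\to_p0$ and $\|\mu_u\|\to_p0$, and Theorem 3.1(ii) applies. Since $\eta$ can be arbitrarily small, (iii) follows. ∎

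### A.5 Proof of Corollary 4.1

Choose an integer $d\ge1$ with $|g(y)|\le C|1+y|^{d-1}$. Then $g(y)/(1+y)^d$ belongs to the Hardy space $H^2$ of the right half-plane. By the Paley–Wiener theorem,

$$
g(y)=(1+y)^d\int_0^\infty e^{-sy}\phi(s)\,ds
$$

for a real square-integrable function $\phi$. Let $\delta=n^{-a\eta/(2d)}$, fix an integer $J\ge2d/(a\eta)$, and put

$$
P_n(y)=\delta^{-1}\sum_{j=1}^J\frac{(1-e^{-\delta y})^j}{j}.
$$

Since $1-P_n'(y)=(1-e^{-\delta y})^J$, we have $0\le y-P_n(y)\le y^{J+1}/n$. Replacing $(1+y)^d$ by $\{1+P_n(y)\}^d$ therefore changes $e^{-ay}g(y)$ by $O(1/n)$, uniformly in $y>0$.

The function $\{1+P_n(y)\}^d$ is a linear combination of the exponentials $e^{-j\delta y}$, $j\ge0$, whose coefficients have total absolute value $O(\delta^{-d})$. Hence there is a signed measure $\nu_n$ on $[a,\infty)$, finite on bounded sets, such that for $y\ge1$,

$$
e^{-ay}g(y)=\int e^{-sy}\nu_n(ds)+O(1/n),\qquad\int e^{-sy}|\nu_n|(ds)\le Cn^{a\eta/2}e^{-ay}.
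$$

Write $X_{n-k,n}=u_0e^{\gamma v}$. The arguments for (A.6) and (A.7) apply with $a/2$ in place of $a$. In particular, $e^{-v}=O_p(n^{-\eta})$, and we may take $\epsilon_n=(\log k)^{-4}$. With probability tending to one, (2.3) holds with $\mu_u(ds)=e^{-sv}\nu_n(ds)$ and $r(u)=O(1/n)$. Moreover, $\|\mu_u\|=O_p(n^{-a\eta/2})$.

Lemma A.2 with $\Lambda=\sqrt k$ gives (3.4), $\sqrt k/\sigma\sim k^\kappa$ and $\beta_n\le C\|\mu_u\|\to_p0$. Theorem 3.1(ii) now yields (1.4). ∎
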